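\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Capped}{\textsc{Capped}}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\mmc}{mmc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Top}{Top}

\title{Near-Optimal Symmetric Norm Estimation on Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sliding window model, only the last $W$ updates of a data stream count toward its frequency vector. Braverman, Wei, and Zhou (2021) showed that any symmetric norm $\ell$ of this vector can be $(1+\eps)$-approximated in $\tilde O(\mmc(\ell)^2/\eps^{16})$ bits, where $\mmc$ is the maximum modulus of concentration. We reduce the space to $\tilde O(\mmc(\ell)^2/\eps^2)$. More precisely, our algorithm uses
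\[\tilde O\left(\max_{k\le n}\ \min\left\{\frac{\mc_k^2}{\eps^2},\ \frac{\sqrt k\,\mc_k}{\eps}\right\}\right)\]
bits, where $\mc_k$ is the modulus of concentration of $\ell$ on $k$ coordinates. We prove that this is optimal for each individual norm and each accuracy, up to polylogarithmic factors and the additive cost of estimating the $L_2$ norm. The algorithm is a universal sketch: it outputs one vector on which all norms within its space budget are accurate. As applications, we obtain bounds for top-$k$ norms and for $L_p$ norms with any real $p>1$ that are tight up to polylogarithmic factors over the whole range of $\eps$. We also obtain $\tilde O(1/\eps^2)$ space for all $Q'$-norms.
\end{abstract}

\section{Introduction}
A streaming algorithm sees a vector only through a sequence of updates, and one of its basic tasks is to estimate a norm of that vector in little memory. Many norms of interest, including the $L_p$, top-$k$, and $k$-support norms, depend only on the multiset of magnitudes of the coordinates.

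\begin{definition}[Symmetric norm]
A norm $\ell$ on $\R^n$ is \emph{symmetric} if permuting the coordinates of a vector or changing their signs never changes its norm.
\end{definition}

For $k\le n$, we identify $\R^k$ with the first $k$ coordinates. Let $\fb_k$ be the maximum of $\ell$ on the Euclidean unit sphere of $\R^k$. The \emph{modulus of concentration} $\mc_k$ is $\fb_k$ divided by the median of $\ell$ on that sphere, and $\mmc(\ell)=\max_k\mc_k$. B{\l}asiok \emph{et al.}~\cite{BBCKY17} proved that the streaming complexity of $\ell$ is $\mmc(\ell)^2$ up to $\poly(\frac1\eps,\log n)$ factors.

\paragraph{Sliding window model.}
When old data loses its relevance, one wants statistics of the recent updates only~\cite{DGIM02}. The smooth histogram~\cite{BO07} handles $L_p$ norms in this setting, and an extension gives a $(2+\eps)$-approximation to symmetric norms~\cite{KR19}. Braverman, Wei, and Zhou~\cite{BWZ21} gave the first $(1+\eps)$-approximation for general symmetric norms, with a stated space bound of $O(\mmc(\ell)^2\eps^{-16}\log^{20}n)$. To our knowledge this is still the best general bound. It leaves open the dependence on $\eps$, and whether that dependence varies with the norm.

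\paragraph{Problem statement.}
The input is a stream of at most $m$ items from $[n]$, fixed independently of the algorithm's random choices. The window consists of the last $W$ items, or all items if there are fewer, and $f_i$ is the number of occurrences of $i$ in the window. The goal is to output a value in $(1\pm\eps)\ell(f)$ for a given $\eps\in(0,1)$. The notation $\tilde O$ hides powers of $\log(nm/\eps)$.

\subsection{Our Results}
Let $\one_k$ be the vector with $k$ ones followed by zeros, and let $\phi(k)=\ell(\one_k)$. It is convenient to replace the median in the definition of $\mc_k$ by the norm of the flat unit vector.

\begin{definition}[Window modulus]
Let $\mu_k=\sqrt k\,\fb_k/\phi(k)$. The \emph{window modulus} of $\ell$ at accuracy $\eps$ is
\[K(\ell,\eps)=\max_{k\le n}\ \min\left\{\frac{\mu_k^2}{\eps^2},\ \frac{\sqrt k\,\mu_k}{\eps}\right\}.\]
\end{definition}

By Lemma~\ref{lem:flat}, $\mu_k$ and $\mc_k$ agree up to a factor $O(\sqrt{\log n})$. Our main result is a universal sketch whose size is the window modulus.

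\begin{theorem}\label{thm:main}
For every $K\ge1$, there is a one-pass algorithm that uses $O(K\log^{12}(nm))$ bits and has the following guarantee with high probability. At every time and for every window length, it outputs a vector $\widehat f\in\R^n$ such that
\[|\ell(\widehat f)-\ell(f)|\le\eps\,\ell(f)\]
simultaneously for all symmetric norms $\ell$ and all $\eps$ with $K(\ell,\eps)\le K$. In particular, for $m=\poly(n)$, any symmetric norm can be $(1+\eps)$-approximated on sliding windows using
\[O\left(\frac{\mmc(\ell)^2}{\eps^2}\log^{13}n\right)\text{ bits.}\]
\end{theorem}

The space includes all random bits. As in~\cite{BBCKY17}, the output vector is implicit, and $\ell$ is evaluated by an oracle that queries its coordinates. Each coordinate can be computed within the space bound, in time polynomial in $n$, $m$, and $K$.

Our second result shows that the window modulus is the right parameter. Note that $K(L_2,\eps)=\min\{1/\eps^2,\sqrt n/\eps\}$. This is the smallest possible value, because $\mu_k\ge1$.

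\begin{theorem}\label{thm:lower}
Let $\ell$ be a symmetric norm on $\R^n$ with $n$ sufficiently large, let $\eps\le\frac1{10}$, and let $W\ge8n^2/\eps^3$. An algorithm that $(1+\eps)$-approximates $\ell$ on windows of length $W$ with probability $\frac23$ needs $\Omega(K(\ell,\eps)/\log^2n)$ bits if any one of the following holds:
\begin{enumerate}
\item $K(\ell,\eps)\ge C\log n\cdot K(L_2,\eps)$, for a suitable absolute constant $C$;
\item the algorithm also $(1+\eps)$-approximates the $L_2$ norm;
\item $\phi(n)\le n^{1-\delta}\phi(1)$ and $\eps\ge n^{-\delta/4}$ for a constant $\delta>0$.
\end{enumerate}
\end{theorem}

The hard streams have length $O(W)$, so the two theorems match up to polylogarithmic factors when $W=\poly(n/\eps)$. Some proviso is necessary, since the $L_1$ norm of a full window is always $W$. By the third condition, for moderate $\eps$ the exceptions are confined to norms that grow almost as fast as $L_1$ on flat vectors. We do not determine the complexity of those norms below $\tilde O(K(L_2,\eps))$.

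Figure~\ref{fig:results} lists some consequences. The second term in $K(\ell,\eps)$ reflects a cost that is specific to sliding windows. For example, $L_\infty$ requires $\tilde\Theta(n/\eps)$ bits, whereas $O(n\log m)$ bits store the whole vector when nothing expires.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|c|c|c|c|}\hline
Norm & Previous space & New space & Reference\\\hline\hline
Symmetric $\ell$ & $\mmc(\ell)^2/\eps^{16}$ \cite{BWZ21} & $K(\ell,\eps)=\tilde O(\mmc(\ell)^2/\eps^2)$ & Thm.~\ref{thm:main}\\\hline
$Q'$, $k$-support, box & $1/\eps^{16}$ \cite{BWZ21} & $\min\{1/\eps^2,\ \sqrt n/\eps\}$ & Cor.~\ref{cor:q}\\\hline
$L_p$, $1<p\le2$ & $1/\eps^2$ \cite{WZ21} & $\min\{1/\eps^2,\ \sqrt n/\eps\}$ & Cor.~\ref{cor:lp}\\\hline
$L_p$, $p>2$ & $n^{1-2/p}/\eps^2$, integer $p$ \cite{WZ21} & $\min\{n^{1-2/p}/\eps^2,\ n^{1-1/p}/\eps\}$ & Cor.~\ref{cor:lp}\\\hline
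Top-$k$, $k\le n/64$ & $n/(k\eps^{16})$ \cite{BWZ21} & $\min\{n/(k\eps^2),\ n/(\sqrt k\eps)\}$ & Cor.~\ref{cor:top}\\\hline
\end{tabular}
\caption{Sliding window space, omitting polylogarithmic factors. The new bounds in the last three rows have matching lower bounds with no proviso.}
\label{fig:results}
\end{figure}

The algorithms of~\cite{BBCKY17,BWZ21} round the frequencies to powers of $1+\eps$ and estimate the size of each important level set. This loses powers of $\eps$ in the number of levels, in the accuracy of each count, and in assigning items to levels. We instead estimate the sum of the $k$ largest frequencies for every $k$. The construction has three steps.
\begin{enumerate}
\item We underestimate capped frequencies $\min(f_i,\theta)$ to within $O(\Delta)$. An item of capped frequency $r\Delta$ is charged about $\min(r,r^2)$ space. These two regimes produce the two terms of $K(\ell,\eps)$.
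\item We run this subroutine on nested samples of the universe, halving $\Delta$ whenever the sample shrinks by a factor of four. The successive corrections give an unbiased estimate of $\sum_i\max(0,\min(f_i,\theta)-z)$ for every threshold $z$.
\item All corrections are nonnegative, and items below the threshold contribute nothing. As a result, the error in the $k$-th sum grows only as $\sqrt k$, however many frequencies lie near the threshold. Such errors are the partial sums of a vector with small $L_2$ norm, which the quantities $\fb_k$ control.
\end{enumerate}

\paragraph{Related work.}
Woodruff and Zhou~\cite{WZ21} obtained a $1/\eps^2$ dependence on sliding windows for $L_p$ with $p\le2$ or $p$ an integer. Feng, Swartworth, and Woodruff~\cite{FSW25} sharpened the logarithmic factors for $1<p\le2$. For $p\le2$ and $\eps\ge n^{-1/2}$, these algorithms use fewer logarithmic factors than ours. Lin, Nguyen, and Woodruff~\cite{LNW26} estimate top-$k$ moments of turnstile streams using level sets.

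Several ingredients of our proofs are known. Finding items with CountSketch and then counting them follows~\cite{BGO14,BGLWZ18,BWZ21}, and recording every $\Delta$-th occurrence of an item is due to Lee and Ting~\cite{LT06}. Our second step combines subsampling~\cite{IW05} and precision sampling~\cite{AKO11} with the telescoping of multilevel Monte Carlo~\cite{Gil08,RG15}. Woodruff, Xie, and Zhou~\cite{WXZ26} recently used such telescoping to obtain a $1/\eps^2$ dependence for $L_p$ norms in the distributed and turnstile models. Controlling symmetric norms through top-$k$ sums is standard in optimization~\cite{CS19}. Our lower bounds append a large spike to magnify a small difference, as in~\cite{Gan12,FSW25}, and use a packing argument for noisy subset sums in the spirit of~\cite{DN03}.

\subsection{Preliminaries}
We assume that $m$ is a power of two. Let $\cP=\{1,2,4,\ldots,m\}$ and $\lambda=1+\lceil\log_2(nm)\rceil$, so that $|\cP|\le\lambda$ and $\sum_{k\le n}1/k\le\lambda$. High probability means probability $1-(nm)^{-c}$ for an arbitrarily large constant $c$. We write $z_+=\max(z,0)$. The vector $x^*$ lists the magnitudes of the coordinates of $x$ in nonincreasing order, and $\Top_k(x)=x_1^*+\cdots+x_k^*$.

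Let $H(r)=\min(r,r^2)$ for $r\ge0$. This function is increasing, and
\begin{equation}\label{eq:H}
H(cr)\le c^2H(r)\quad\text{for }c\ge1,\qquad\qquad K(\ell,\eps)=\max_{k\le n}\ k\,H\!\left(\frac{\fb_k}{\eps\,\phi(k)}\right).
\end{equation}

\begin{theorem}[Ky Fan dominance, see {\cite[Chapter IV]{Bha97}}]\label{thm:kyfan}
If $\Top_k(x)\le\Top_k(y)$ for all $k\in[n]$, then $\ell(x)\le\ell(y)$ for every symmetric norm $\ell$.
\end{theorem}

In particular, $\ell$ is monotone in the magnitudes of the coordinates, and
\begin{equation}\label{eq:flat}
\phi(k)\|x\|_1/k\le\ell(x)\le\phi(k)\|x\|_\infty\qquad\text{for }x\in\R^k.
\end{equation}
On the unit sphere of $\R^k$, the medians of $\|x\|_1$ and $\|x\|_\infty$ are $\Omega(\sqrt k)$ and $O(\sqrt{\log(2k)/k})$. This gives the flat median lemma of~\cite{BBCKY17} in the following form.

\begin{lemma}\label{lem:flat}
$\Omega(\mc_k)\le\mu_k\le O(\sqrt{\log(2k)})\mc_k$. Hence $K(\ell,\eps)=O(\mmc(\ell)^2\eps^{-2}\log n)$.
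\end{lemma}

We also use the Paley--Zygmund inequality, $\Pr[Y\ge\gamma\E Y]\ge(1-\gamma)^2(\E Y)^2/\E Y^2$ for $Y\ge0$ and $\gamma\in(0,1)$, and one communication bound.

\begin{theorem}[Multiparty disjointness~\cite{CKS03,Gro09}]\label{thm:disj}
Suppose $t\ge2$ players hold subsets of $[N]$ that are either pairwise disjoint, or all share one element and are otherwise pairwise disjoint. A randomized one-way protocol that distinguishes these cases with sufficiently small constant error communicates $\Omega(N/t)$ bits in total.
\end{theorem}

\section{Capped Frequencies in the Sliding Window Model}
In this section, we give the only part of the algorithm that deals with expiration. For a nonnegative vector $x$, a resolution $\Delta$, and a cap $\theta$, define
\[\cost_{\Delta,\theta}(x)=\sum_{i=1}^nH\!\left(\frac{\min(x_i,\theta)}{\Delta}\right).\]
The subroutine may decline to answer a query, but only when the window has a large cost.

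\begin{theorem}\label{thm:capped}
For $\Delta,\theta\in\cP$ and $B\ge1$, there is a data structure $\Capped(\Delta,\theta,B)$ that uses $O(B\lambda^2)$ bits and with high probability satisfies the following for every window at every time.
\begin{enumerate}
\item It either declines or returns a vector $y$ with $\min(f_i,\theta)-4(\Delta-1)\le y_i\le\min(f_i,\theta)$ for all $i$.
\item It does not decline if $\cost_{\Delta,\theta}(f)\le B$.
\end{enumerate}
The same holds when it is run on a substream, with windows given by the original timestamps.
\end{theorem}

If $\Delta>\theta$, then $y=0$ is always a valid answer, so we assume $\Delta\le\theta$. We use a CountSketch~\cite{CCF04} with $\Theta(\lambda)$ independent rows and $w$ buckets per row, where $w$ is the least power of two that is at least $256B$. Each row assigns items to buckets pairwise independently and gives them $4$-wise independent signs. A bucket stores the signed sum of the frequencies of its items.

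An item \emph{passes} if its bucket has absolute value at least $\Delta/2$ in at least one eighth of the rows. This test finds frequent items even when the sketch is overloaded, so we never have to estimate the noise in the sketch.

\begin{lemma}[Frequent items always pass]\label{lem:pass}
With high probability, the following holds for every item $i$ and the frequency vector $x$ of every interval of the stream.
\begin{enumerate}
\item[(a)] If $x_i\ge\Delta$, then $i$ passes in the sketch of $x$.
\item[(b)] If $x_i\le\Delta/4$ and $\cost_{\Delta,\theta}(x)\le B$, then $i$ does not pass.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be the value of the bucket of $i$ in one row. For (a), condition on the bucket assignment. Then $\E Y^2\ge\Delta^2$ and $\E Y^4\le3(\E Y^2)^2$, so Paley--Zygmund gives $\Pr[|Y|\ge\Delta/2]\ge\frac3{16}$.

For (b), $|Y|\ge\Delta/2$ requires that the bucket contains an item $j$ with $x_j>\Delta$, or that the items $j\ne i$ with $x_j\le\Delta$ contribute at least $\Delta/4$ in absolute value. By a union bound and Chebyshev's inequality, this has probability at most
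\[\frac{16}{w}\sum_j\min\left(1,\frac{x_j^2}{\Delta^2}\right)\le\frac{16}{w}\cost_{\Delta,\theta}(x)\le\frac1{16}.\]
Now apply Hoeffding's inequality over the rows and a union bound over the at most $nm^2$ pairs of an item and an interval.
\end{proof}

Algorithm~\ref{alg:capped} divides the stream into \emph{epochs} and closes an epoch when its memory is full. A \emph{mark} is a pair consisting of an item and a time. All epochs use the same hash functions. Lemma~\ref{lem:pass} covers all intervals, so it applies even though the epoch boundaries are random. We assume its conclusion for the rest of the section.

\begin{algorithm}[ht]
\caption{$\Capped(\Delta,\theta,B)$ for $\Delta\le\theta$}\label{alg:capped}
\begin{algorithmic}[1]
\For{each item $i$, arriving at time $t$}
\State Add $i$ to the CountSketch of the current epoch.
\If{$i$ is tracked in the current epoch}
\State Increment its counter modulo $\Delta$. If the counter is now $0$, store the mark $(i,t)$.
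\State Keep only the latest $\theta/\Delta$ marks of $i$ from this epoch.
\ElsIf{$i$ passes}
\State Start tracking $i$ with counter $0$, and store the mark $(i,t)$.
\EndIf
\If{the current epoch stores more than $16B$ marks}
\State Close it, keep its marks, and discard those of the preceding epoch.
\State Start a new epoch with an empty sketch and no tracked items.
\EndIf
\EndFor
\Statex \textbf{On a query:}
\State Decline if the window contains all of the most recently closed epoch.
\State Otherwise, let $c_i'$ be the number of stored marks of $i$ in the window.
\State \Return $y_i=\big(\min(c_i'\Delta,\theta)-2(\Delta-1)\big)_+$ for each $i$.
\end{algorithmic}
\end{algorithm}

We first show that every answer is accurate, whatever the cost of the window.

\begin{lemma}[Reported frequencies are accurate]\label{lem:acc}
If Algorithm~\ref{alg:capped} returns $y$, then $\min(f_i,\theta)-4(\Delta-1)\le y_i\le\min(f_i,\theta)$ for all $i$.
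\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pass}(a), an item is tracked no later than its $\Delta$-th occurrence in an epoch. So if we number its occurrences within the epoch, the marked ones are exactly those in one residue class modulo $\Delta$. For an item that is never tracked, take the class $0$. In any suffix of the epoch, the number of occurrences therefore differs from $\Delta$ times the number of marks created by at most $\Delta-1$.

A window that is not declined is a union of suffixes of at most two epochs, the current one and the last closed one. Hence the number $c_i$ of marks created for $i$ in the window satisfies $|c_i\Delta-f_i|\le2(\Delta-1)$. Each epoch keeps the latest $\theta/\Delta$ marks of $i$, so $\min(c_i'\Delta,\theta)=\min(c_i\Delta,\theta)$. This is within $2(\Delta-1)$ of $\min(f_i,\theta)$, and the claim follows.
\end{proof}

Next we show that a window of small cost cannot fill an epoch.

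\begin{lemma}[Cheap windows are answered]\label{lem:cheap}
If $\cost_{\Delta,\theta}(f)\le B$, then Algorithm~\ref{alg:capped} does not decline.
\end{lemma}
\begin{proof}
Suppose the window contains a closed epoch with frequency vector $x$. Then every prefix of the epoch has cost at most $B$. By Lemma~\ref{lem:pass}(b), each item $i$ tracked in the epoch has $r_i:=\min(x_i,\theta)/\Delta>\frac14$. It stores at most $\lceil r_i\rceil\le16H(r_i)$ marks. So the epoch stores at most $16B$ marks, and it would not have been closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capped}]
The two guarantees are Lemmas~\ref{lem:acc} and~\ref{lem:cheap}. The sketch and its hash functions take $O(B\lambda^2)$ bits. There are $O(B)$ stored marks and every tracked item has one, so the marks and counters take $O(B\lambda)$ bits. No step required consecutive timestamps.
\end{proof}

\section{Top-$k$ Sums in the Sliding Window Model}\label{sec:top}
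In this section, we estimate all top-$k$ sums of one horizontal slice of the frequency vector.

\begin{definition}[Layers]
For $\theta\in\cP$, the \emph{layer} $v^\theta$ of $f$ is given by $v_i^\theta=(\min(f_i,\theta)-\lfloor\theta/2\rfloor)_+$. We write $a_\theta$ for the size of its support.
\end{definition}

The layers sum to $f$, and an ordering that sorts $f$ also sorts every layer. Thus
\begin{equation}\label{eq:layers}
\Top_k(f)=\sum_{\theta\in\cP}\Top_k(v^\theta).
\end{equation}
Fix a window, a cap $\theta\in\cP$, and a \emph{noise level} $\sigma=2^s\in\cP$. Write $v=v^\theta$.

\begin{definition}[Chain]
A \emph{chain} consists of sets $[n]=U_s\supseteq U_{s-1}\supseteq\cdots\supseteq U_0$ and, for each $j$, an independent instance of $\Capped(2^j,\theta,B)$ run on the items of $U_j$. The set $U_{j-1}$ keeps each element of $U_j$ with probability $\frac14$, using a fresh pairwise independent hash function. The chain is \emph{complete} if none of its instances declines.
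\end{definition}

Let $p_j=\Pr[i\in U_j]=4^j/\sigma^2$, and let $y^j$ be the answer of instance $j$. In the analysis, if that instance declines or violates the first guarantee of Theorem~\ref{thm:capped}, we set $y_i^j=\min(f_i,\theta)$ for all $i\in U_j$. With high probability this changes no complete chain. Note that $y^j$ still depends only on $U_j$ and the randomness of instance $j$.

For $i\in U_j$, let
\[w_i^j=\max_{j\le j'\le s}\big(y_i^{j'}-\lfloor\theta/2\rfloor\big)_+\]
be the best underestimate of $v_i$ available at level $j$, and let $w_i^{s+1}=0$. Then
\begin{equation}\label{eq:w}
w_i^{j+1}\le w_i^j\qquad\text{and}\qquad v_i-4(2^j-1)\le w_i^j\le v_i.
\end{equation}
For a threshold $z\in\{0,\ldots,\theta\}$, the chain estimates $(v_i-z)_+$ by
\[Z_i(z)=\sum_{j\,:\,i\in U_j}\frac{(w_i^j-z)_+-(w_i^{j+1}-z)_+}{p_j}\ \ge\ 0.\]
The errors of an instance may depend on the sample it receives. However, they do not depend on the later subsampling, and this is enough to remove their bias.

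\begin{lemma}[Mean and variance]\label{lem:var}
For every fixed $A\subseteq[n]$ and $z$, the sum $\sum_{i\in A}Z_i(z)$ has mean $\sum_{i\in A}(v_i-z)_+$ and variance at most $48s\sigma^2\,|\{i\in A:v_i>z\}|$.
\end{lemma}
\begin{proof}
If $v_i\le z$, then $Z_i(z)=0$ by~\eqref{eq:w}, so we may assume that $v_i>z$ for all $i\in A$. Let $r_i^j=(v_i-z)_+-(w_i^j-z)_+$. Then $r_i^{s+1}=(v_i-z)_+$. By~\eqref{eq:w}, $0\le r_i^j\le4\cdot2^j$ for $i\in U_j$, and $r_i^0=0$ for $i\in U_0$. The numerators in $Z_i(z)$ equal $r_i^{j+1}-r_i^j$, so summation by parts gives
\[\sum_{i\in A}Z_i(z)=\sum_{i\in A}(v_i-z)_++\sum_{j=1}^sD_j,\qquad D_j=\sum_{i\in A\cap U_j}\frac{r_i^j}{p_j}\big(4\cdot1[i\in U_{j-1}]-1\big).\]
Condition on $U_s,\ldots,U_j$ and on the randomness of instances $s,\ldots,j$. This fixes $D_s,\ldots,D_{j+1}$ and all $r_i^j$, and it is independent of the hash function that defines $U_{j-1}$. So $D_j$ has conditional mean zero, and the $D_j$ are uncorrelated. By pairwise independence, the conditional variance of $D_j$ is at most $3\cdot16\cdot4^j|A\cap U_j|/p_j^2$. Taking expectations gives $\E D_j^2\le48\cdot4^j|A|/p_j=48\sigma^2|A|$.
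\end{proof}

We run $R=\Theta(\lambda)$ independent chains and say that $\sigma$ is \emph{accepted} if at least $R/2$ of them are complete. In that case, let $\widehat G(z)$ be the median of $\sum_{i=1}^nZ_i(z)$ over the complete chains. Following the identity $\Top_k(v)=\min_z(kz+\sum_i(v_i-z)_+)$, see~\cite{OT03}, we define
\begin{equation}\label{eq:That}
\widehat T_k=\min_{z\in\{0,\ldots,\theta\}}\big(kz+\widehat G(z)\big)\qquad\text{for }0\le k\le n.
\end{equation}
As a minimum of nondecreasing affine functions of $k$, the sequence $\widehat T_k$ is concave and nondecreasing. Also $\widehat T_0=0$, since $\widehat G\ge0$ and $\widehat G(\theta)=0$.

\begin{lemma}[All top-$k$ sums are accurate]\label{lem:top}
With high probability, either $\sigma$ is not accepted or, for all $k\in[n]$,
\[|\widehat T_k-\Top_k(v)|\le28\sigma\sqrt{s\min(k,a_\theta)}.\]
\end{lemma}
\begin{proof}
Let $A_k$ index the $k$ largest coordinates of $v$, with ties broken in a fixed way. Let $E_k(z)=28\sigma\sqrt{s\,|\{i\in A_k:v_i>z\}|}$. By Lemma~\ref{lem:var} and Chebyshev's inequality, a chain violates
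\[\Big|\sum_{i\in A_k}Z_i(z)-\sum_{i\in A_k}(v_i-z)_+\Big|\le E_k(z)\]
with probability at most $48/28^2<\frac1{16}$. So with high probability, for every pair $(k,z)$, fewer than $R/4$ chains violate it. If $\sigma$ is accepted, each of these inequalities then holds for a strict majority of the complete chains.

For the upper bound, take $z=v_{k+1}^*$, or $z=0$ if $k=n$. At most $\min(k,a_\theta)$ coordinates of $v$ exceed $z$. The inequality for $A_n$ gives
\[\widehat T_k\le kz+\sum_{i=1}^n(v_i-z)_++E_n(z)\le\Top_k(v)+28\sigma\sqrt{s\min(k,a_\theta)}.\]
For the lower bound, we drop the nonnegative terms $Z_i(z)$ with $i\notin A_k$. For every $z$, the inequality for $A_k$ gives
\[kz+\widehat G(z)\ge kz+\sum_{i\in A_k}(v_i-z)_+-E_k(z)\ge\Top_k(v)-28\sigma\sqrt{s\min(k,a_\theta)}.\qedhere\]
\end{proof}

Finally, we show that the sampling rates pay for the finer resolutions.

\begin{lemma}[Cheap noise levels are accepted]\label{lem:accept}
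If $\cost_{\sigma,\theta}(f)\le B/(4\lambda)$, then $\sigma$ is accepted with high probability.
\end{lemma}
\begin{proof}
By~\eqref{eq:H}, the expected cost of the window seen by instance $j$ is
\[p_j\cost_{2^j,\theta}(f)\le p_j(\sigma/2^j)^2\cost_{\sigma,\theta}(f)\le B/(4\lambda).\]
By Markov's inequality, with probability at least $\frac34$ all $s+1\le\lambda$ instances of a chain see cost at most $B$. With high probability this happens in at least half of the chains, and those chains are complete by Theorem~\ref{thm:capped}.
\end{proof}

\section{Symmetric Norms}
In this section, we assemble the universal sketch, prove the lower bounds, and give applications. Algorithm~\ref{alg:main} does not refer to any norm. In each layer it uses the smallest noise level that its memory supports.

\begin{algorithm}[ht]
\caption{Universal sliding window sketch with budget $K$}\label{alg:main}
\begin{algorithmic}[1]
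\State $B\gets4\cdot112^2\lambda^6K$
\State For every pair $\theta,\sigma\in\cP$, run $R=\Theta(\lambda)$ independent chains.
\Statex \textbf{On a query:}
\For{each $\theta\in\cP$}
\State Let $\sigma_\theta$ be the smallest accepted noise level.
\State Define $\widehat T_k^\theta$ by~\eqref{eq:That}, using the chains for $(\theta,\sigma_\theta)$.
\EndFor
\State \Return the vector with coordinates $\widehat f_k=\sum_{\theta\in\cP}(\widehat T_k^\theta-\widehat T_{k-1}^\theta)$.
\end{algorithmic}
\end{algorithm}

The next lemma is the only place where the window modulus enters the upper bound.

\begin{lemma}[The required noise level is cheap]\label{lem:budget}
Suppose $K(\ell,\eps)\le K$ and $a=a_\theta\ge1$. Let $\sigma^*=\eps\,\ell(f)/(28\lambda^2\fb_a)$. Then $\cost_{\sigma,\theta}(f)\le B/(4\lambda)$ for all $\sigma\ge\sigma^*/2$.
\end{lemma}
\begin{proof}
By monotonicity, $f_k^*\le\ell(f)/\phi(k)$ for all $k$. Also $\theta\le2f_a^*$, since $f_a^*$ is an integer greater than $\lfloor\theta/2\rfloor$. So for each $i\in[n]$ and $k=\max(i,a)$, we have $\min(f_i^*,\theta)\le2\ell(f)/\phi(k)$. Since $\fb_a\le\fb_k$, it follows from~\eqref{eq:H} that
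\[H\!\left(\frac{\min(f_i^*,\theta)}{\sigma}\right)\le H\!\left(112\lambda^2\cdot\frac{\fb_k}{\eps\,\phi(k)}\right)\le\frac{112^2\lambda^4K}{k}\le\frac{112^2\lambda^4K}{i}.\]
The sum over $i$ is at most $112^2\lambda^5K=B/(4\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With high probability, the conclusions of Lemmas~\ref{lem:top} and~\ref{lem:accept} hold for all $\theta$, all $\sigma$, and all of the at most $m^2$ windows. This event does not involve $\ell$ or $\eps$, and we assume that it occurs. Since $\cost_{m,\theta}(f)\le\|f\|_1/m\le1$, the noise level $m$ is always accepted, so $\sigma_\theta$ is well defined.

Define $e^\theta\in\R^n$ by $e_k^\theta=28\sigma_\theta\sqrt{\log_2\sigma_\theta}\,(\sqrt k-\sqrt{k-1})$ for $k\le a_\theta$, and $e_k^\theta=0$ otherwise. Let $e=\sum_\theta e^\theta$. The vectors $\widehat f$, $f^*$, and $e$ are nonnegative and nonincreasing. By Lemma~\ref{lem:top} and~\eqref{eq:layers},
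\[\Top_k(\widehat f)\le\Top_k(f^*+e)\qquad\text{and}\qquad\Top_k(f^*)\le\Top_k(\widehat f+e)\]
for all $k$. Theorem~\ref{thm:kyfan} and the triangle inequality give
\[|\ell(\widehat f)-\ell(f)|\le\ell(e)\le\sum_{\theta\in\cP}\ell(e^\theta).\]

Now let $K(\ell,\eps)\le K$. It suffices to show that $\ell(e^\theta)\le\eps\,\ell(f)/\lambda$ for each $\theta$. We may assume $a=a_\theta\ge1$ and $\sigma_\theta>1$, since otherwise $e^\theta=0$. Let $\sigma^*$ be as in Lemma~\ref{lem:budget}, and let $\sigma$ be the largest element of $\cP$ that is at most $\max(1,\sigma^*)$. Either $\sigma=m$ or $\sigma\ge\sigma^*/2$, and in both cases $\sigma$ is accepted. Hence $1<\sigma_\theta\le\sigma$, which implies $\sigma_\theta\le\sigma^*$. Using $(\sqrt k-\sqrt{k-1})^2\le1/k$, we obtain
\[\ell(e^\theta)\le\fb_a\|e^\theta\|_2\le28\lambda\sigma^*\fb_a=\eps\,\ell(f)/\lambda.\]

There are $O(\lambda^3)$ chains, each with at most $\lambda$ instances of $O(B\lambda^2)$ bits. The total is $O(K\lambda^{12})$ bits, which also covers the sampling hash functions. The minimum in~\eqref{eq:That} can be computed one threshold at a time, so decoding fits in the same space. The bound in terms of $\mmc(\ell)$ follows from Lemma~\ref{lem:flat}.
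\end{proof}

\subsection{Lower Bounds}
Throughout this subsection, $\eps\le\frac1{10}$ and $W\ge8n^2/\eps^3$. We count every algorithm as using at least one bit and allow it free random bits. A hard instance has a background on $b$ coordinates and a spike on $a$ of them. It requires the norm to respond more strongly to the spike than to the background.

\begin{definition}[Separated pair]
Powers of two $a\le b\le n$ form a \emph{separated pair} if $\frac{\phi(b)}b\le\frac1{32}\cdot\frac{\phi(a)}a$.
\end{definition}

\begin{theorem}\label{thm:pair}
Let $(a,b)$ be a separated pair and let $r=\frac{\phi(a)}{\eps\sqrt a\,\phi(b)}$. An algorithm that $(1+\eps)$-approximates $\ell$ on windows of length $W$ with probability $\frac23$ needs $\Omega(bH(r)/\log n)$ bits.
\end{theorem}

If $a\ge2$ and $\phi(a/2)>\phi(a)/\sqrt2$, then halving $a$ increases $r$ and keeps the pair separated. We may therefore assume that
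\begin{equation}\label{eq:growth}
a=1\qquad\text{or}\qquad\phi(a/2)\le\phi(a)/\sqrt2.
\end{equation}
Let $\kappa=\phi(b)/\phi(a)$, so that $1\le\kappa\le b/(32a)$.

For a power of two $q\le a$, we group the first $b$ coordinates into $N=qb/a\ge32q$ blocks of size $d=a/q$. Let $\ell'$ be the symmetric norm on $\R^N$ obtained by repeating each coordinate $d$ times and applying $\ell$. Then $\ell'(\one_q)=\phi(a)$ and $\ell'(\one_N)=\phi(b)$. We first show that moving mass from the background to the spike increases $\ell'$ at a definite rate.

\begin{lemma}[Sensitivity at a spike]\label{lem:spike}
Let $h\ge1$ and $M=\lceil100h\kappa\rceil$. Let $x=M\one_q+x'\in\R^N$ be nonincreasing, where $0\le x_i'\le h$ for all $i$. Then $\ell'(x)\le102h\phi(b)$. Moreover, if $\tilde x$ is obtained from $x$ by moving $u$ units of mass from coordinates with index at least $N/4$ to coordinates with index at most $\lceil q/2\rceil$, then
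\[\ell'(\tilde x)\ge\ell'(x)+u\cdot\frac{\phi(a)}{3q}.\]
\end{lemma}
\begin{proof}
The first claim follows from $\ell'(x)\le M\phi(a)+h\phi(b)$. Choose $y$ with $\langle y,x\rangle=\ell'(x)$ and $\langle y,\cdot\rangle\le\ell'(\cdot)$. Replacing $y$ by $y^*$ preserves both properties, so we take $y$ nonnegative and nonincreasing. Let $Y(j)=y_1+\cdots+y_j\le\phi(jd)$. We have
\[M\phi(a)\le\ell'(x)=MY(q)+\langle y,x'\rangle\le MY(q)+h\phi(b),\]
and so $Y(q)\ge0.99\phi(a)$.

If $q=1$, then $y_1\ge0.99\phi(a)$. If $q\ge2$, then by~\eqref{eq:growth},
\[y_{q/2}\ge\frac{Y(q)-Y(q/2)}{q/2}\ge\frac{0.56\phi(a)}q.\]
On the other hand, $y_{N/4}\le4\phi(b)/N\le\phi(a)/(8q)$ because the pair is separated. Each unit moved thus increases the inner product with $y$ by at least $\phi(a)/(3q)$. The claim follows from $\ell'(\tilde x)\ge\langle y,\tilde x\rangle$.
\end{proof}

Let $c_0=2^{-14}$. The first reduction uses expiration. The stream encodes $h$ independent strings, and the position of the window selects one of them.

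\begin{lemma}[High accuracy]\label{lem:high}
If $\eps\kappa\le c_0$, then the algorithm needs $\Omega(bH(r))$ bits.
\end{lemma}
\begin{proof}
Let $q$ be the largest power of two that is at most $\min(a,(c_0/(\eps\kappa))^2)$. Let $h=\lfloor c_0/(\eps\kappa\sqrt q)\rfloor\ge1$ and $M=\lceil100h\kappa\rceil$. Since $r=1/(\eps\kappa\sqrt a)$,
\[hN=\Omega\left(\frac{b\sqrt q}{a\eps\kappa}\right)=\Omega\big(\min(br,br^2)\big).\]
So it suffices to prove a lower bound of $\Omega(hN)$.

\emph{Adjusting the window.} Let $W_0=(h-1)N+N/4+Mq$, so that $dW_0\le hb+Ma\le2n/\eps$. Let $\rho=\lfloor W/(dW_0)\rfloor\ge dW_0/\eps$. Given a stream over $[N]$, replace each item by $\rho$ copies of every coordinate of its block. A window of length $W$ then consists of the images of the last $W_0$ items and fewer than $dW_0$ further updates. The former have norm at least $\rho\phi(1)$, and the latter have norm at most $dW_0\phi(1)\le\eps\rho\phi(1)$. Dividing the output by $\rho$ therefore gives a $(1\pm3\eps)$-approximation of $\ell'$ on windows of length $W_0$. Taking the median of $O(1)$ copies reduces the failure probability to $10^{-4}$.

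\emph{The stream.} Let $g=\lceil q/2\rceil$. Split the first $N/2$ coordinates into $g$ groups of equal size, and split each group into pairs. A string in $\{0,1\}^{N/4}$ selects one coordinate from each pair. Alice holds $h$ such strings $X=(X_1,\ldots,X_h)$. For $\tau=1,\ldots,h$, she inserts every element of $[N]$ once, with the $N/4$ coordinates selected by $X_\tau$ last. She then sends the memory state to Bob.

Bob's query consists of a round $\tau\in[h]$ and one coordinate from each group, all uniform and independent. Let $A$ consist of these $g$ coordinates and $q-g$ fixed coordinates from the second half of $[N]$. Bob inserts every element of $[N]$ another $\tau-1$ times, and then every element of $A$ another $M$ times. The window now starts with the selected coordinates of round $\tau$. Its frequency vector is
\[(h-1)\one_N+\chi(X_\tau)+M\chi(A),\]
where $\chi$ denotes the indicator vector of the selected coordinates, respectively of $A$.

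The norm of this vector depends only on the number $j\in\{0,\ldots,g\}$ of selected coordinates in $A$. Call it $F(j)$. In sorted order, increasing $j$ by one moves a unit of mass from position $q+N/4-j$ to position $j+1$. By Lemma~\ref{lem:spike},
\begin{equation}\label{eq:F}
F(j)\le102h\phi(b)\qquad\text{and}\qquad F(j+1)-F(j)\ge\phi(a)/(3q).
\end{equation}

\emph{Distant inputs have different answers.} Suppose $X$ and $X'$ differ in at least a quarter of their bits, and let $j$ and $j'$ be their counts on a random query. With probability at least $\frac17$, the strings $X_\tau$ and $X_\tau'$ differ in at least an eighth of their bits. Given such a $\tau$, the difference $j-j'$ is a sum of $g$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $V\ge g/8\ge\frac18$, and its fourth moment is at most $3V^2+V\le11V^2$. By Paley--Zygmund, $(j-j')^2\ge V/2$ with probability at least $\frac1{44}$.

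So on at least a $\frac1{308}$ fraction of the queries, we have $|j-j'|\ge\sqrt g/4$. On these queries, \eqref{eq:F} gives
\[|F(j)-F(j')|\ge\frac{\phi(a)}{17\sqrt q}>\frac{612c_0\phi(a)}{\sqrt q}\ge612\eps h\phi(b)\ge3\eps\big(F(j)+F(j')\big),\]
and no answer is correct for both $X$ and $X'$.

\emph{Counting states.} By the Gilbert--Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^{hN/4}$ with relative distance at least $\frac14$ and size $2^{\Omega(hN)}$. By Markov's inequality and averaging, we can fix all random bits so that for at least $90\%$ of the codewords, less than a $\frac1{616}$ fraction of the queries are answered incorrectly. By the previous paragraph, these codewords produce distinct memory states. Hence the state has $\Omega(hN)$ bits.
\end{proof}

In the remaining range, moving one unit of mass is not enough, and we use many players to move more.

\begin{lemma}[Low accuracy]\label{lem:low}
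If $\eps\kappa>c_0$, then the algorithm needs $\Omega(br^2/\log n)$ bits.
\end{lemma}
\begin{proof}
Take $q=h=1$, so that $N=b/a$ and $M=\lceil100\kappa\rceil$. Let $t=\lceil1300\eps\kappa\rceil+1=O(\eps\kappa)$. Then $N/t^2=\Theta(br^2)$, and we may assume $t^2\le N$, since otherwise the claim is trivial. We reduce from $t$-player disjointness on $[N/2]$. Inserting an element of $[N]$ means inserting each coordinate of its block once. The streams below are shorter than $W$, so nothing expires.

The players run $O(\log n)$ copies of the algorithm, so that the median answer fails with probability at most $n^{-2}$. The first player inserts $N/2+1,\ldots,N$. Then each player in turn inserts their set and forwards the memory states, along with the total number $s$ of elements inserted so far. If $s>N$ at the end, the sets intersect. Otherwise let
\[x=(M+1,\underbrace{1,\ldots,1}_{s-1},0,\ldots,0)\in\R^N.\]
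For each $i\in[N/2]$ separately, the last player appends $M$ copies of $i$ and queries the norm. The player reports an intersection if some answer exceeds $(1+\eps)\ell'(x)$. All answers are correct with probability at least $1-1/n$, and we assume they are.

If the sets are disjoint, every queried vector is a permutation of $x$ or of $(M,1,\ldots,1,0,\ldots,0)$ with $s$ ones. By Theorem~\ref{thm:kyfan}, its norm is at most $\ell'(x)$, so no intersection is reported.

If the sets share an element $i$, then $s\ge N/2+t$. Up to a permutation, the vector queried for $i$ is obtained from $x$ by moving the last $t-1$ ones to the first coordinate. By Lemma~\ref{lem:spike}, its norm is at least
\[\ell'(x)+(t-1)\phi(a)/3\ge\ell'(x)+433\eps\phi(b)\ge(1+4\eps)\ell'(x).\]
Since $(1-\eps)(1+4\eps)>1+\eps$, an intersection is reported.

An algorithm with $S$ bits thus gives a protocol with $O(tS\log n)$ bits. Theorem~\ref{thm:disj} yields $S=\Omega(N/(t^2\log n))$.
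\end{proof}

Lemmas~\ref{lem:high} and~\ref{lem:low} prove Theorem~\ref{thm:pair}. It remains to find a pair that witnesses the window modulus.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ attain the maximum in~\eqref{eq:H}, and let $b$ be the largest power of two with $b\le k$. Let $a\le b$ be the power of two that maximizes $\phi(a)/\sqrt a$, and call the maximum $\beta$. By subadditivity, $\phi(j)\le2\beta\sqrt j$ for every $j\le k$. For a nonincreasing nonnegative $x\in\R^k$, with $x_{k+1}=0$, the triangle and Cauchy--Schwarz inequalities give
\[\ell(x)\le\sum_{j\le k}(x_j-x_{j+1})\phi(j)\le2\beta\sum_{j\le k}x_j(\sqrt j-\sqrt{j-1})\le2\beta\sqrt{1+\ln n}\,\|x\|_2.\]
So $\fb_k\le2\beta\sqrt{1+\ln n}$. With $r=\beta/(\eps\phi(b))$, it follows that
\[K(\ell,\eps)\le8(1+\ln n)\,bH(r).\]
If $(a,b)$ is separated, Theorem~\ref{thm:pair} completes the proof.

Otherwise, $r\le32\sqrt a/(\eps b)\le32/(\eps\sqrt b)$, and so $K(\ell,\eps)=O(\log n)\cdot K(L_2,\eps)$. For large $C$, this contradicts the first condition. Under the other two conditions, it now suffices to prove a lower bound of $\Omega(K(L_2,\eps)/\log n)$. Under the second, apply Theorem~\ref{thm:pair} to the $L_2$ norm and the pair $(1,b_0)$, where $b_0$ is the largest power of two that is at most $n$.

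Under the third condition, let $a_0$ be the least power of two with $a_0\ge n^{\delta/2}$. From $j=a_0$ to $j=b_0$, the ratio $\phi(j)/j$ falls by a factor of at least $n^{\delta/2}/4$. Cut this range at powers of two into at most $1+\frac\delta{20}\log_2n$ segments, each with at most $\lceil20/\delta\rceil$ doublings. If the ratio fell by less than a factor of $32$ on every segment, it would fall by less than $32n^{\delta/4}$ overall, which is impossible for large $n$.

So there is a separated pair $(a',b')$ with $a'\ge n^{\delta/2}\ge1/\eps^2$ and $b'=O_\delta(a')$. Since $\phi(b')\le(b'/a')\phi(a')$, its parameter $r$ is $\Omega_\delta(1/(\eps\sqrt{b'}))$. Theorem~\ref{thm:pair} gives a lower bound of $\Omega_\delta(1/(\eps^2\log n))$, as required.
\end{proof}

\subsection{Applications}
We now compute the window modulus for the families of norms considered in~\cite{BWZ21}. The lower bounds assume that $n$ is sufficiently large, $\eps\le\frac1{10}$, and $W\ge8n^2/\eps^3$. They apply Theorem~\ref{thm:pair} with $b$ equal to the largest power of two that is at most $n$.

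\paragraph{$Q'$-norms.}
We call $\ell$ a $Q'$-norm if its dual has the form $\ell^\circ(y)=\Phi(y_1^2,\ldots,y_n^2)^{1/2}$ for a symmetric norm $\Phi$. Examples are the $k$-support norm, the box norm, and $L_p$ for $1\le p\le2$; see~\cite{BBCKY17}.

\begin{corollary}\label{cor:q}
A single sliding window sketch of $\tilde O(\min\{1/\eps^2,\sqrt n/\eps\})$ bits $(1+\eps)$-approximates all $Q'$-norms simultaneously.
\end{corollary}
\begin{proof}
Applying~\eqref{eq:flat} to $\Phi$ gives $\ell^\circ(y)\ge\|y\|_2\,\ell^\circ(\one_k)/\sqrt k$ for $y\in\R^k$. By duality, $\fb_k\le\sqrt k/\ell^\circ(\one_k)$. Since $\phi(k)\ell^\circ(\one_k)\ge k$, we get $\mu_k\le1$ for every $k$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\paragraph{$L_p$ norms.}
Here the dependence on $\eps$ changes from quadratic to linear at the point where the space reaches $n$.

\begin{corollary}\label{cor:lp}
For fixed $p$, the sliding window space complexity of the $L_p$ norm is $\tilde\Theta(\min\{1/\eps^2,\sqrt n/\eps\})$ if $1<p\le2$, and $\tilde\Theta(\min\{n^{1-2/p}/\eps^2,n^{1-1/p}/\eps\})$ if $2<p\le\infty$.
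\end{corollary}
\begin{proof}
For $p\le2$, the upper bound is Corollary~\ref{cor:q}. The pair with $a=b/2^{\lceil5p/(p-1)\rceil}$ is separated and has $r=\Omega_p(1/(\eps\sqrt n))$. For $p>2$, we have $\fb_k=1$ and $\phi(k)=k^{1/p}$, so $K(L_p,\eps)=nH(1/(\eps n^{1/p}))$. The pair $(1,b)$ is separated and has $r\ge1/(\eps n^{1/p})$.
\end{proof}

\paragraph{Top-$k$ norms.}
For these norms, the transition occurs at $\eps=1/\sqrt k$.

\begin{corollary}\label{cor:top}
The top-$k$ norm can be $(1+\eps)$-approximated on sliding windows using $\tilde O\big(\min\{\frac n{k\eps^2},\frac n{\sqrt k\,\eps}\}\big)$ bits. For $k\le n/64$, this is optimal up to polylogarithmic factors.
\end{corollary}
\begin{proof}
We have $\phi(j)=\min(j,k)$ and $\fb_j=\sqrt{\min(j,k)}$, so the window modulus is $nH(1/(\eps\sqrt k))$. Let $a$ be the largest power of two that is at most $k$. If $k\le n/64$, then $(a,b)$ is separated and has $r\ge1/(\eps\sqrt{2k})$.
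\end{proof}

\end{document}
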